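# Exact Sequential Ensemble Transform without Mutation: Polylogarithmically Many Particles for Scalar Small-Noise Posteriors under Slow Randomized Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sequential Ensemble Transform (SET) replaces the resampling step of tempered Sequential Monte Carlo by optimal transport. It has been observed to remain accurate when its mutation kernels barely move the particles. We analyse the limiting algorithm, with exact (unregularized) transport and no mutation. The parameter is scalar, the prior is regular, and the misfit is piecewise monotone with a unique non-degenerate minimizer.

Let $\sigma$ be the noise level. We start SET from independent prior draws and run it on a slow geometric temperature ladder with small random perturbations. We prove that it recovers the posterior and its normalizing constant with a number of particles and temperatures polylogarithmic in $1/\sigma$, albeit with large exponents. Resampling without mutation needs order $1/\sigma$ particles.

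We also prove that the gain is lost under fast tempering. With an effective sample size threshold below $\sqrt7/4$, such as the usual value $1/2$, accuracy along the whole ladder requires at least $\sigma^{-1+o(1)}$ particles.

## 1. Introduction

Accurate observations produce posteriors that occupy a small part of the prior. Importance sampling from the prior is then expensive [1, 7]: for a scalar parameter and noise level $\sigma$, about $1/\sigma$ draws are needed before one lands in the bulk of the posterior. Sequential Monte Carlo (SMC) samplers [10] avoid this cost through their Markov mutation steps. Tempering and resampling alone cannot help, since they never create a new location.

The ensemble transform of Reich [16] replaces resampling by the barycentric projection of an optimal coupling. It was combined with tempering for inverse problems by Ruchi, Dubinkina and Iglesias [17], and by Myers, Thiery, Wang and Bui-Thanh [15], who named the method SET.

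The main empirical finding of [15] is that SET depends much less than SMC on the quality of the mutations. In a scalar example with $\sigma=10^{-3}$ and $100$ particles, SET stays accurate as the step size of the mutations tends to zero. The authors note that their theory does not account for this. They also leave open why a low effective sample size (ESS) threshold harms SET.

Consistency for a fixed target is proved in [15, 16]. Corenflos, Thornton, Deligiannidis and Doucet [9] bound the error of a transform through the Wasserstein errors of its two marginals. One-step results for related resampling schemes appear in [13, 14], and entropic multilevel variants are studied in [5, 18]. We know of no earlier accuracy guarantee for the exact transform, without mutation, when the number $N$ of particles satisfies $N\sigma\to0$. In that regime the posterior lies inside one gap of the initial ensemble, so comparison with importance sampling is not enough.

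This article makes two contributions. Both concern a scalar parameter, exact transport and no mutation, under Assumption 1 below.

- **Slow tempering gives an exponential gain** (Theorem 7). Take independent prior draws and a fine, randomly perturbed geometric ladder. With high probability, SET reaches Kolmogorov error $\alpha$ using a number of particles and temperatures polynomial in $1/\alpha$ and $\log(1/\sigma)$.
- **Fast tempering does not** (Theorem 10). Take the adaptive ladder of [15] with any threshold below $\sqrt7/4\approx0.66$, and any initial ensemble. Accuracy at every temperature requires $N\ge\sigma^{-1+o(1)}$.

The first result is false for some very regular initial ensembles (Remark 3), and its proof rests on a feedback loop. Near the mode, a transport step averages the quantile function over the cells of a grid. If successive grids are independently shifted, the particles there become evenly spaced, and stay so as the ensemble contracts. Random temperatures produce such shifts only if mass flows across the mode, and the exact flow vanishes in the small-noise limit. We show that the algorithm's own rounding errors keep the flow alive.

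The grid model is related to the random average process [4, 11], where martingale decompositions of the kind used below are standard. Our iteration over scales follows large-scale regularity arguments in homogenization [2, 3].

Section 2 states the problem and Section 3 describes the algorithms. Section 4 studies averaging on random grids, and Section 5 proves the two theorems. Section 6 discusses their limitations.

### Notations and conventions

We write $d(\mu,\nu)=\sup_x|\mu(-\infty,x]-\nu(-\infty,x]|$ for the Kolmogorov distance, $\|f\|$ for the supremum norm and $\mathrm{TV}(f)$ for the variation of a function. The indicators of $(-\infty,0]$ and $(0,\infty)$ are $1_-$ and $1_+$.

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the prior and the misfit unless stated otherwise. The parameter $\varepsilon$ is always small enough. We write $A\lesssim B$ for $A\le C\log^C(1/\varepsilon)\,B$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\varepsilon^r)$ for every $r$.

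We use the following consequence of the Berry–Esseen theorem. If $Y_i$ are independent, $|Y_i|\le B$, and their variances sum to $\Sigma^2$, then for every interval $I$,
$$\mathbb P\Big(\sum_i Y_i\in I\Big)\le C(|I|+B)/\Sigma. \tag{1}$$

## 2. Problem Statement

Let $\mu_0$ be a prior on $\mathbb R$ with density $p$. Let $V\ge0$ be the data misfit with its minimum subtracted. Set
$$\pi_t(dx)=Z(t)^{-1}e^{-tV(x)}\mu_0(dx),\qquad Z(t)=\mu_0(e^{-tV}).$$
The posterior at noise level $\sigma\in(0,1]$ is $\pi_T$, where $T=\sigma^{-2}$.

**Assumption 1.**

1. The misfit $V$ is continuous, and monotone on each of finitely many intervals covering $\mathbb R$.
2. It vanishes at a point $x_*$ and is bounded away from zero outside every neighbourhood of $x_*$. It is $C^2$ near $x_*$, with $V''(x_*)>0$.
3. The density $p$ is positive and Lipschitz near $x_*$, and $\mu_0(V)<\infty$.

This covers the scalar example of [15] and allows nonlinear forward maps and local minima. After an affine change of variable, we take $x_*=0$ and $p(0)=1$. Laplace's method gives, uniformly in $t\ge0$,
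$$Z(t)\asymp(1+t)^{-1/2},\qquad \pi_t(V)\asymp(1+t)^{-1},\qquad \pi_t(1_\pm)\asymp1. \tag{2}$$
Moreover, $\sqrt t\,Z(t)$ has a positive limit as $t\to\infty$.

## 3. Particle Methods

### 3.1 Resampling

Without mutation, the output of SMC is supported on its $N$ initial prior draws. An interval of length $C\sigma$ around zero carries half of the posterior, and it contains a draw with probability at most $CN\sigma$. The Kolmogorov error is therefore at least $1/4$ with probability at least $1-CN\sigma$. This holds for every ladder and every resampling scheme.

### 3.2 The ensemble transform on the line

Fix a ladder $0=t_0<\dots<t_K=T$. Given particles $X^{k-1}_1\le\dots\le X^{k-1}_N$, take weights $w_i\propto\exp[-(t_k-t_{k-1})V(X_i^{k-1})]$ summing to $N$, and put $W_i=w_1+\dots+w_i$.

The monotone coupling is optimal for the quadratic cost, and we use it also when there are ties. The SET update without mutation is then
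$$X^k_l=\sum_{i=1}^N\big|(l-1,l]\cap(W_{i-1},W_i]\big|\;X_i^{k-1}. \tag{3}$$
It preserves the order of the particles. It is also continuous in their positions. For fixed $N$ and ladder, it is therefore the limit of SET with random-walk mutations as their step size tends to zero.

Let $\mu^N_k$ be the empirical measure of $X^k$. The usual estimate of $Z(t_k)$ is given by $\widehat Z_0=1$ and $\widehat Z_k=\widehat Z_{k-1}\,\mu^N_{k-1}(e^{-(t_k-t_{k-1})V})$. Put
$$h_k=\widehat Z_k/N,\qquad \gamma_k^t(f)=h_k\sum_l f(X_l^k)\,e^{-(t-t_k)V(X_l^k)}\quad(t\ge t_k).$$
The weights at step $k$ are thus
$$w_i=(h_{k-1}/h_k)\,e^{-(t_k-t_{k-1})V(X_i^{k-1})}. \tag{4}$$

**Lemma 2.** *For $j\le k$ and $t\ge t_k$,*
$$|\gamma_k^t(f)-\gamma_j^t(f)|\le\sum_{i=j+1}^k h_i\,\mathrm{TV}\big(fe^{-(t-t_i)V}\big).$$

*Proof.* Consider step $i$. Let $F=fe^{-(t-t_i)V}$, and let $Q=X^{i-1}_l$ on $(W_{l-1},W_l]$. By (4), $\gamma_{i-1}^t(f)=h_i\int_0^NF(Q)$. Replacing $Q$ by its average on each unit cell gives $\gamma_i^t(f)$. On one cell, the integral changes by at most the oscillation of $F$ between the extreme values of $Q$ on that cell. Since $Q$ is monotone, these oscillations sum to at most $\mathrm{TV}(F)$. ∎

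We apply the lemma with the bounds $\mathrm{TV}(1_Ie^{-\tau V})\le C$ and $\mathrm{TV}(1_IVe^{-\tau V})\le C/\tau$, valid for all intervals $I$.

**Remark 3.** Suppose that $V$ is even, $N$ is even and $X^0$ is symmetric about zero. Symmetry persists, so $W_{N/2}=N/2$ at every step. By (3), no particle ever enters the central gap, whatever the ladder. In particular, symmetric quantiles of a symmetric prior give no gain over resampling.

## 4. Averaging on Random Grids

This section studies a linear model of (3) near the mode. Set
$$\eta=\varepsilon^{1/5},\quad\theta=\varepsilon^{1/24},\quad H=\varepsilon^{-12},\quad n_0=\Big\lceil\frac{\log(1/\varepsilon)}{12\varepsilon}\Big\rceil,\quad L=24n_0,\quad J=40L.$$
Fix a constant $a$, on which the constants of this section may depend. Deterministic meshes $1=g_0>g_1>\dots>g_J$ are *admissible* if
$$a^{-1}\le g_je^{j\varepsilon/2}\le a,\qquad a^{-1}\varepsilon\le (g_{j-1}-g_j)/g_j\le a\varepsilon.$$
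A *block* of $n_0$ steps shrinks the mesh by a factor of order $\theta$, and $L$ steps shrink it by a factor of order $\varepsilon$.

Let $\mathcal L_0=\mathbb Z$. For $j\ge1$, let $\mathcal L_j$ be independent uniform translates of $g_j\mathbb Z$. The operator $P_j$ replaces a function by its averages on the cells of $\mathcal L_j$, which we take open on the left. Its expectation $G_j$ is convolution with the triangular density on $[-g_j,g_j]$.

Let $d_j=g_j-g_{j+1}\asymp\varepsilon g_j$, and let $\zeta_j=P_{j+1}(P_j-\mathrm{Id})\iota$, where $\iota(y)=y$. By direct integration, $\zeta_j(y)$ is a periodic function of the position, relative to $\mathcal L_j$, of the centre of the $\mathcal L_{j+1}$-cell of $y$. This function falls linearly from $d_j/2$ to $-d_j/2$ over a length $d_j$, then rises linearly back over a length $g_{j+1}$.

Hence, given all the other grids, $\zeta_j(y)$ is uniform on $[-d_j/2,d_j/2]$. Moving $y$ by one cell shifts the argument by $-d_j$ modulo $g_j$. Under the same conditioning, it follows that
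$$\mathbb E|\zeta_j(z)-\zeta_j(y)|^2\le Cd_j^2\,\varepsilon\,(1+|z-y|/g_j). \tag{5}$$
Finally, Taylor's formula gives $\|G_jf-f\|\le g_j^2\|f''\|$ and
$$P_{j+1}(P_j-\mathrm{Id})f(y)=f'(y)\zeta_j(y)+O(g_j^2\|f''\|). \tag{6}$$

### 4.1 One block

Consider one block, with its steps renumbered $1,\dots,n$, where $n=n_0$, and rescaled so that $g_0=1$. Put
$$\ell=\varepsilon^{-1/2},\qquad \Pi=P_n\cdots P_1,\qquad G=G_n\cdots G_1,\qquad \mathcal E=\Pi-P_nG.$$

**Lemma 4.**

1. *For bounded $R$, we have $\|(GR)'\|\le C\|R\|/\ell$ and $\|(GR)''\|\le C\|R\|/\ell^2$.*
2. *For a fixed $f\in C^2$, w.o.p. $|\mathcal Ef(y)|\lesssim\varepsilon^{1/2}\|f'\|+\varepsilon^{-1/2}\|f''\|$ for all $|y|\le\varepsilon^{-60}$.*
3. *W.o.p. $|\mathcal ER(y)|\lesssim\theta^2\|R\|$ for all bounded $R$ and all $|y|\le\varepsilon^{-60}$.*
4. *Fix $m\in[1/2,2]$ and $f$ with $\|f'-m\|\le C\eta$ and $\|f''\|\lesssim\varepsilon^{3/2}/\theta$. Fix $y$ and a probability measure $\nu$ with $\int|z-y|\,\nu(dz)\le C\ell$. Then for all $x\in\mathbb R$ and $r>0$,*
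$$\mathbb P\big(|\nu(\mathcal Ef)-x|\le r\varepsilon^{1/2}\big)\lesssim r+\theta.$$

*Proof.* *Part 1.* The kernel of $G$ is $\kappa=\kappa_1*\kappa_1$, where $\kappa_1$ is the convolution of the uniform densities on $[-g_j/2,g_j/2]$. The density $\kappa_1$ is log-concave with variance of order $\ell^2$, so $\|\kappa_1'\|_{L^1}=2\|\kappa_1\|\le C/\ell$. Both bounds follow.

*Part 2.* With $f_j=G_{j-1}\cdots G_1f$, telescoping gives
$$\mathcal Ef=\sum_{j=1}^{n-1}P_n\cdots P_{j+1}(P_j-G_j)f_j+O(\|f''\|). \tag{7}$$
The $j$-th term depends only on $\mathcal L_j,\dots,\mathcal L_n$ and is centred with respect to $\mathcal L_j$. In decreasing order of $j$, the terms are therefore martingale differences. By (6) they are bounded by $C(\varepsilon g_j\|f'\|+g_j^2\|f''\|)$.

Since $\sum g_j^2\le C/\varepsilon$, Azuma's inequality gives the claim for fixed $y$. The function $\mathcal Ef$ is constant on the cells of $\mathcal L_n$, so a union bound over polynomially many points completes the proof.

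*Part 3.* The density $\Pi(y,\cdot)$ is obtained by applying $P_{n-1},\dots,P_1$ in turn to the normalized indicator of a cell. Cell averaging preserves unimodality, so this density is unimodal.

Apply part 2 to indicators of half-lines, smoothed over a length $\varepsilon^{-1/3}$, with integer endpoints of size at most $2\varepsilon^{-60}$. Since $\|\kappa\|\le C\varepsilon^{1/2}$, w.o.p. the Kolmogorov distance between $\Pi(y,\cdot)$ and $\kappa_y=\kappa(\cdot-y)$ is $\lesssim\varepsilon^{1/6}=\theta^4$ for all $|y|\le\varepsilon^{-60}$.

We pass to $L^1$ by a step-function approximation, in the spirit of [6]. Cover $\{z:|z-y|\le\ell\log(1/\varepsilon)\}$ by $\lesssim\theta^{-2}$ disjoint intervals of length $\theta^2\ell$. Let $\underline\kappa$ equal the infimum of $\kappa_y$ on each of them, and zero elsewhere. The bound $\|\kappa'\|_{L^1}\le C/\ell$ and Hoeffding's inequality give $\|\kappa_y-\underline\kappa\|_{L^1}\le C\theta^2$.

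By unimodality, the set $A=\{\Pi(y,\cdot)<\underline\kappa\}$ is a union of $\lesssim\theta^{-2}$ intervals. Therefore
$$\int(\kappa_y-\Pi(y,\cdot))_+\le C\theta^2+\int_A(\kappa_y-\Pi(y,\cdot))\lesssim\theta^2+\theta^{-2}\theta^4.$$
Finally, $\|P_nGR-GR\|\le C\|R\|/\ell$ by part 1.

*Part 4.* Integrate the $j$-th term of (7) against $\nu$ and subtract $m\zeta_j(y)$. These are still martingale differences. The measure $\nu_j=\nu P_n\cdots P_{j+2}$ does not depend on $\mathcal L_j$, and $\mathbb E\int|z-y|\,\nu_j(dz)\le C\ell$. By (5) and (6), the second moments of the differences sum to at most
$$C\sum_j\big(\eta^2d_j^2+d_j^2\varepsilon\ell/g_j+g_j^4\|f''\|^2\big)\lesssim\varepsilon\eta^2.$$
By Chebyshev's inequality, $\nu(\mathcal Ef)$ is within $\theta\varepsilon^{1/2}$ of $m\sum_j\zeta_j(y)$, except with probability $\lesssim\eta^2/\theta^2\le\theta$.

The law of $\zeta_j(y)$ given the later grids is fixed, so these variables are independent. They are $O(\varepsilon)$, and their variances have a sum of order $\varepsilon$. Inequality (1) concludes the proof. ∎

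### 4.2 Regularity and anti-concentration

Let $Q_0$ be non-decreasing and constant on the cells of $\mathbb Z$, with $Q_0(y)\le0$ exactly when $y\le0$. Assume that, for some $m\in[1/2,2]$ and all $y,y'$,
$$|Q_0(y)-Q_0(y')-m(y-y')|\le2\eta\,(|y-y'|+\varepsilon^{-1/2}). \tag{8}$$
Put $Q_j=P_jQ_{j-1}$ and $y_j=\sup\{y:Q_j(y)\le0\}$. Then $|y_j-y_{j-1}|\le g_j$, so $|y_j|\le C/\varepsilon$.

**Proposition 5.**

1. *W.o.p., for $j\in\{20L,30L,40L\}$, the jump of $Q_j$ at every point of $\mathcal L_j\cap[-H,H]$ is $(m+O(\eta))g_j$.*
2. *W.o.p. there is $m'=m+O(\eta)$ such that the jump of $Q_{20L}$ at every point of $\mathcal L_{20L}$ within $\varepsilon^7$ of $y_{20L}$ is $(m'+O(\varepsilon^{1/3}))g_{20L}$.*
3. *If $y^\circ$ is a function of $\mathcal L_1,\dots,\mathcal L_{30L}$, then $\mathbb P(|y_J-y^\circ|\le\varepsilon^{37})\le\varepsilon^3$.*

*Proof.* For $0\le b<960$, let $\Pi^{(b)},G^{(b)},\mathcal E^{(b)}$ be the operators of the block of steps $bn_0+1,\dots,(b+1)n_0$. Put $\ell_b=g_{bn_0}\varepsilon^{-1/2}$ and $B_b=\{|y|\le2H-b\varepsilon^{-2}\}$. Let $F_0$ be a mollification of $Q_0$ at scale $\ell_0$, and define
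$$R_b=(Q_{bn_0}-P_{bn_0}F_b)1_{B_b},\qquad F_{b+1}=G^{(b)}(F_b+R_b),\qquad e_b=\|R_b\|/\ell_b+\ell_b\|F_b''\|.$$
By (8), both $e_0$ and $\|F_0'-m\|$ are $O(\eta)$. The operators of a block have range at most $C/\varepsilon$, so on $B_{b+1}$ we have
$$R_{b+1}=\Pi^{(b)}(P_{bn_0}-\mathrm{Id})F_b+\mathcal E^{(b)}F_b+\mathcal E^{(b)}R_b. \tag{9}$$

The functions $F_b$ and $R_b$ depend only on earlier blocks. As long as $\|F_b'\|\le3$, equation (6) and Lemma 4 give, w.o.p.,
$$\|R_{b+1}\|\lesssim(\varepsilon+\theta^2e_b)\ell_b,\qquad \|F_{b+1}''\|\le Ce_b/\ell_b,\qquad \|F_{b+1}'-G^{(b)}F_b'\|\le Ce_b.$$
Since $\ell_{b+1}\asymp\theta\ell_b$, we obtain $e_{b+1}\lesssim\theta e_b+\varepsilon/\theta$. The number of blocks is bounded, so induction gives, w.o.p.,
$$\|F_b'-m\|\le C\eta\quad(b\ge0),\qquad e_b\lesssim\varepsilon/\theta\quad(b\ge24). \tag{10}$$

*Parts 1 and 2.* Let $j=bn_0$ with $b\ge24$. Then $\|R_b\|\le\varepsilon^{1/3}g_j$. The jump of $Q_j$ at a grid point $z\in[-H,H]$ is thus $(F_b'(z')+O(\varepsilon^{1/3}))g_j$ for some $|z'-z|\le g_j$. This proves part 1.

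Next, $F'_{480}$ differs from $G^{(479)}\cdots G^{(24)}F'_{24}$ by $\lesssim\varepsilon/\theta$. The latter function has derivative at most $e_{24}/\ell_{24}$ in absolute value, and $\ell_{24}\asymp\varepsilon^{3/2}$. So $F'_{480}$ oscillates by $\lesssim\varepsilon/\theta$ on intervals of length $3\varepsilon^7$. This proves part 2.

*Part 3.* We may assume $|y^\circ|\le\varepsilon^{-2}$. For $720\le b\le960$, put
$$M_b=G^{(959)}\cdots G^{(b)}(F_b+R_b)(y^\circ),$$
with an empty product when $b=960$. Since $30L=720n_0$, this variable is determined before block $b$. We have
$$M_{960}=Q_J(y^\circ)+O(g_J),\qquad M_{b+1}-M_b=\nu_b(R_{b+1}),$$
where $\nu_b$ is the kernel of $G^{(959)}\cdots G^{(b+1)}$ at $y^\circ$. This measure has mean $y^\circ$ and variance at most $C\ell_b^2$.

Work on the overwhelming event above, and suppose $|y_J-y^\circ|\le\varepsilon^{37}$. Part 1 gives $|M_{960}|\le C\varepsilon^{37}$. Also $|M_{b+1}-M_b|\lesssim\varepsilon\ell_b$ for every $b\ge720$. Summing backwards, and using $\varepsilon\ell_{816}\asymp\varepsilon^{34.5}$, we get $|M_{b+1}|\lesssim\theta\varepsilon\ell_b$ for $720\le b<816$.

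The first and third terms of (9) are also $\lesssim\theta\varepsilon\ell_b$. Hence
$$|M_b+\nu_b(\mathcal E^{(b)}F_b)|\lesssim\theta\varepsilon\ell_b\qquad(720\le b<816). \tag{11}$$
Consider the event that $F_b$ satisfies (10) and that (11) holds for the index $b$. It is determined at the end of block $b$. By Lemma 4(4), its probability given the earlier blocks is $\lesssim\theta$. All 96 events therefore occur with probability $\lesssim\theta^{96}=\varepsilon^4$. ∎

## 5. Sequential Ensemble Transform

### 5.1 Slow tempering

The next lemma turns a random temperature into a uniform grid shift. It is a variant of the non-stationary phase argument.

**Lemma 6.** *Let $u$ be uniform on an interval $I$ with $|I|\le1$, and let $|\Phi''|,|\Phi'''|\le M$ on $I$. For every $\lambda>0$, the total variation distance between the law of $\Phi(u)\bmod1$ and the uniform law is at most*
$$\mathbb P(|\Phi'(u)|\le2\lambda)+\frac{C}{\lambda|I|}+C\Big(\frac{M}{\lambda^3|I|}\Big)^{1/2}.$$

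*Proof.* Let $f$ be continuous and $1$-periodic, with mean zero and $|f|\le1$. It has a primitive $F$ with $|F|\le1$. Let $\chi$ vanish on $[-\lambda,\lambda]$, equal one outside $[-2\lambda,2\lambda]$, and be linear in between.

Inserting the factor $\chi(\Phi')$ changes $\mathbb Ef(\Phi(u))$ by at most $\mathbb P(|\Phi'(u)|\le2\lambda)$. Integration by parts gives
$$\Big|\int_I(F\circ\Phi)'\,\frac{\chi(\Phi')}{\Phi'}\Big|\le\frac C\lambda+C\int_I\frac{|\Phi''|}{\lambda^2+\Phi'^2}.$$
With $\Gamma(x)=\int_0^x(\lambda^2+z^2)^{-2}dz=O(\lambda^{-3})$, we also have
$$\int_I\frac{\Phi''^2}{(\lambda^2+\Phi'^2)^2}=\big[\Phi''\,\Gamma(\Phi')\big]_{\partial I}-\int_I\Phi'''\,\Gamma(\Phi')\le CM\lambda^{-3}.$$
The Cauchy–Schwarz inequality concludes the proof. ∎

Given $K$, set $\varepsilon=K^{-1}\log(1+\sigma^{-2})$. The *perturbed geometric ladder* is
$$\log(1+t_k)=\varepsilon(k+\omega_k),\qquad0\le k\le K,$$
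where $\omega_0=\omega_K=0$ and the other $\omega_k$ are independent and uniform on $[-\delta,\delta]$. The final target is thus exactly $\pi_T$.

**Theorem 7.** *Under Assumption 1 there is $\varepsilon_0>0$, depending only on $p$ and $V$, with the following property. Suppose that*
$$\varepsilon\le\varepsilon_0,\qquad\log(1+\sigma^{-2})\le\varepsilon^{-1/10},\qquad\varepsilon^{150}\le\delta\le\tfrac14,\qquad N\ge\varepsilon^{-800}.$$
*Run (3) on the perturbed geometric ladder, starting from $N$ independent prior draws that are independent of the ladder. With probability at least $1-\varepsilon$, for all $k\le K$,*
$$d(\mu_k^N,\pi_{t_k})\le\varepsilon^{1/10},\qquad|\widehat Z_k/Z(t_k)-1|\le\varepsilon^{1/10}.$$
*If also $V(x)\ge c(x-x_*)^2$ on $\mathbb R$, then on the same event the mean of $\mu^N_K$ has error $O(\varepsilon^{1/20}\sigma)$ and its standard deviation has relative error $O(\varepsilon^{1/20})$.*

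Accuracy $\alpha\in(0,1)$ is thus reached with $K=O(\Lambda^{11})$ temperatures and $N=O(\Lambda^{8000})$ particles, where $\Lambda=\alpha^{-1}+\log(1/\sigma)$. The exponents have not been optimized.

*Proof.* **Step 1: the phases.** Cut $[-\delta,\delta]$ into equal pieces of length between $\varepsilon^{150}$ and $2\varepsilon^{150}$. Condition on the piece containing each $\omega_n$. For $0<n<K$, the variables $u_n=\log(1+t_n)$ are now independent and uniform on fixed intervals $\mathcal I_n$ of length of order $\varepsilon^{151}$. Let $\bar t_n$ be the temperature at the midpoint of $\mathcal I_n$, and put $s_n=e^{-n\varepsilon/2}$.

Let $i_n$ be the number of non-positive particles at time $n$. For $u=\log(1+t)\in\mathcal I_n$, put
$$\Phi_n(u)=N\gamma^t_{n-1}(1_-)/\gamma^t_{n-1}(1).$$
Then $\Phi_n(u_n)$ is the cumulative weight $W_{i_{n-1}}$ at step $n$.

Conditionally on the past, couple $\Phi_n(u_n)\bmod1$ maximally with a uniform variable $U_n$ on $[0,1)$. Let $\mathcal S_n$ be the event that the two agree, and let $\mathcal F_n$ be generated by $X^0$ and $(u_j,U_j)_{j\le n}$. By construction, $U_n$ is independent of $\mathcal F_{n-1}$.

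**Step 2: the estimate to be propagated.** For $1\le n\le K$, let $(A_n)$ be the statement that
$$|\gamma_{n-1}^t(1_I)-Z(t)\pi_t(I)|\le Z(t)\big(\tfrac1{10}\varepsilon^{1/10}\pi_t(I)+\varepsilon^3\big)$$
for all intervals $I$ and all $t\ge t_{n-1}$ with $\log(1+t)\le\varepsilon(n+1/4)$.

Take $t=t_n$. Since $\widehat Z_n=\gamma_{n-1}^{t_n}(1)$, statement $(A_n)$ and Lemma 2 give the two displayed conclusions of the theorem at time $n$.

Now take $t=t_{n-1}$ and integrate over the level sets of $1-e^{-(t_n-t_{n-1})V}$. Each level set is a union of boundedly many intervals. With (2), this gives $\widehat Z_{n-1}-\widehat Z_n\asymp\varepsilon s_n$. Hence $(A_n)$ implies
$$h_n\asymp s_n/N,\qquad(h_{n-1}-h_n)/h_n\asymp\varepsilon. \tag{12}$$
Fix the constant $a$ of Section 4 so that (12) makes the sequences $(h_{k+j}/h_k)_j$ admissible with constant $a/2$.

**Step 3: comparison with random grids.** A *window* consists of the steps $k+1,\dots,k+J$, where $k=20Lb$ for an integer $b\ge0$ and $k+J<K$.

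Let $C_1$ be the constant in the bound on $|m'-m|$ in Proposition 5(2). Call $k$ *regular* if all indices within $H+1$ of $i_k$ lie in $\{1,\dots,N\}$ and there is $m$ with $|m-1|\le C_1b\eta$ such that, for any two such indices,
$$|X_i^k-X_{i'}^k-mh_k(i-i')|\le\eta h_k(|i-i'|+\varepsilon^{-1/2}). \tag{13}$$
We take the smallest such $m$. Since $b\le\varepsilon^{-1/10}/\log(1/\varepsilon)$, we have $m=1+o(\varepsilon^{1/10})$.

Define $\mathcal F_k$-measurable meshes by $g_0=1$ and $g_j=\gamma_k^{\bar t_{k+j}}(1)/\widehat Z_k$. If $(A_n)$ holds for all $n\le k+J$, then
$$g_j=(1+O(\varepsilon^{110}))\,h_{k+j}/h_k. \tag{14}$$
Indeed, replacing $\bar t_{k+j}$ by $t_{k+j}$ changes $g_j$ by $O(\varepsilon^{150})$. By Lemma 2, the result is within $C/(\varepsilon N)$ of $h_{k+j}/h_k$, and this ratio is at least $c\varepsilon^{40}$. In particular, the meshes are then admissible.

Call the window *active* if $k$ is regular and its meshes are admissible. This event lies in $\mathcal F_k$. For an active window, define recursively
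$$c_0=i_k,\qquad z_j=g_j(i_{k+j}-c_j),\qquad c_j=\lfloor\Phi_{k+j}(u_{k+j})\rfloor+U_{k+j}-z_{j-1}/g_j.$$
Modulo one, $c_j$ is uniform and independent of $\mathcal F_{k+j-1}$. Given $\mathcal F_k$, the grids $\mathcal L_j=g_j(\mathbb Z-c_j)$ therefore have exactly the law of Section 4.

Let $q_j$ equal $X_l^{k+j}/h_k$ on the cell $g_j(l-1-c_j,\,l-c_j]$. This function changes sign at $z_j$. Let $Q_0$ agree with $q_0$ on the cells of the indices in (13), and continue it on both sides with jumps $m$. Then (8) holds. Put $Q_j=P_jQ_{j-1}$.

Call the window *good* if it is inactive or if the conclusions of Proposition 5(1) and (2) hold. All windows are good w.o.p.

*Claim.* Suppose that the window is active, that $(A_n)$ holds for $n\le k+J$, and that $\mathcal S_{k+1},\dots,\mathcal S_{k+J}$ occur. Then
$$|q_j-Q_j|\le j\varepsilon^{44}\le\varepsilon^{42}\quad\text{on }[-H+3j,\,H-3j],\qquad0\le j\le J. \tag{15}$$

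We argue by induction on $j$, and write $i_*=i_{k+j-1}$. On $\mathcal S_{k+j}$ we have $c_j=W_{i_*}-z_{j-1}/g_j$. Equation (3) then reads $q_j=P_j\tilde q$, where $\tilde q$ has the same values as $q_{j-1}$ but its $i$-th breakpoint is moved
$$\text{from}\quad z_{j-1}+g_{j-1}(i-i_*)\quad\text{to}\quad z_{j-1}+g_j(W_i-W_{i_*}).$$
In particular $|z_j-z_{j-1}|\le g_j$, so $|z_j|\le C/\varepsilon$.

By the induction hypothesis, the particles in the range considered satisfy $|X|\le CHh_k$. Thus
$$t_{k+j}V(X)\le C\varepsilon^{-104}N^{-2}. \tag{16}$$
Equations (4) and (14) give $g_jw_i=(1+O(\varepsilon^{110}))g_{j-1}$ for these particles. The breakpoints therefore move by $O(\varepsilon^{110}H)$.

The variation of $q_{j-1}$ on the range is $O(H)$. After removing a unit length at each end, the $L^1$ norm of $\tilde q-q_{j-1}$ is hence $O(\varepsilon^{110}H^2)=O(\varepsilon^{86})$. Its cell averages are $O(\varepsilon^{46})$, because $g_j\ge c\varepsilon^{40}$. This proves the claim.

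If the window is also good, then (15) and Proposition 5(1) give $|z_{20L}-y_{20L}|\le2g_{20L}$. Since $Hg_{20L}\asymp\varepsilon^8$, Proposition 5(2) shows that $k+20L$ is regular.

**Step 4: the initial sample.** Two properties hold w.o.p.

First, for all $r\in(0,\infty]$ and all intervals $I\subset[-r,r]$,
$$|\mu_0^N(I)-\mu_0(I)|\le C\varepsilon^4\min\{1,\,r+\varepsilon^{-10}/N\}. \tag{17}$$
For $r$ bounded below, this is the Dvoretzky–Kiefer–Wolfowitz inequality. At each smaller dyadic scale $r\ge\varepsilon^{-10}/N$, apply Bernstein's inequality to endpoints spaced by $\varepsilon^4r$. The failure probabilities are at most $C\varepsilon^{-8}e^{-c\varepsilon^8Nr}$, and their sum is negligible.

Second, time zero is regular with $m=1$. Indeed, by Bernstein's inequality, every interval $I\subset[-2H/N,2H/N]$ contains $N|I|$ particles, up to an error $\frac\eta{10}(N|I|+\varepsilon^{-1/2})$. This fails with probability at most $CH^2\exp(-c\eta^2\varepsilon^{-1/2})$.

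Let $\Omega_n\in\mathcal F_{n-1}$ be the event that these two properties hold, that $\mathcal S_1,\dots,\mathcal S_{n-1}$ occur, and that all windows ending before time $n$ are good.

**Step 5: $(A_n)$ holds on $\Omega_n$.** Assume by induction that $(A_1),\dots,(A_{n-1})$ hold. By Step 3, applied to successive windows, every window ending before time $n$ is active and satisfies (15). Call $n$ *early* if $Ns_n\ge\varepsilon^{-10}$, and *late* otherwise.

Suppose $n$ is early. Write $e^{-tV}=\int_0^\infty e^{-z}1_{\{tV\le z\}}\,dz$. The set $\{tV\le z\}$ is a union of boundedly many intervals. It lies within $C\sqrt{z/t}$ of zero when $z/t$ is small. Hence (17) gives
$$\gamma_0^t(1_I)=Z(t)\pi_t(I)+O(\varepsilon^4s_n).$$
By Lemma 2, passing to $\gamma_{n-1}^t$ costs at most $C/(\varepsilon N)\le C\varepsilon^9s_n$. This proves $(A_n)$.

Suppose $n$ is late. Let $k$ be the smallest non-negative multiple of $20L$ with $s_{k+20L}\le Ns_n$. Then $Ns_n\le\varepsilon^{-10}s_k$, so $s_n\le C\varepsilon^{-50}s_{k+J}/N$. Thus the window starting at $k$ ends before time $n$, and
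$$S:=s_n/h_k\in[c\varepsilon^{20},\,C\varepsilon^{-10}].$$

Write $v=(1+t)V$. Let $f=1_I$ with $t$ as in $(A_n)$, or let $f=v1_\pm$ with $\log(1+t)\in\mathcal I_n$. Put $\varphi_f(x)=(fe^{-tV})(h_kx)$, which has variation $O(1)$. We claim that
$$\gamma_{n-1}^t(f)/h_k=\int_{-H/2}^{H/2}\varphi_f(Q_J(y))\,dy+O(\varepsilon^{38}). \tag{18}$$
This follows from four observations.

- The variations in Lemma 2 are at most $C/\varepsilon$, and $\sum_{k+J<i<n}h_i\le C\varepsilon^{39}h_k$. So we may replace $\gamma^t_{n-1}$ by $\gamma^t_{k+J}$.
- Particles whose cells are not contained in $[-H/2,H/2]$ satisfy $|X|\ge cHh_k\ge c\varepsilon^{-2}s_n$. Together they contribute at most $e^{-c\varepsilon^{-4}}$. This is negligible, because $h_k\ge c\varepsilon^{10}\exp(-\varepsilon^{-1/10})$.
- For the other particles, (14) and (16) allow us to replace $h_{k+J}$ by $h_kg_J$, and $t-t_{k+J}$ by $t$.
- By (15), $|q_J-Q_J|$ is smaller than every jump of $Q_J$ in the range. So replacing $q_J$ by $Q_J$ costs $O(g_J\mathrm{TV}(\varphi_f))$.

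For $j\in\{30L,J\}$, Proposition 5(1) and a Riemann sum give
$$\int_{-H/2}^{H/2}\varphi_f(Q_j)=\big(m^{-1}+O(\eta)\big)\,\mu_0(fe^{-tV})/h_k+O(g_j). \tag{19}$$
Here we used $f\ge0$, the bound $p=1+O(Hh_k)$ on the relevant range, and the same tail estimate as above. Equations (18) and (19) prove $(A_n)$, since $\varepsilon^{38}h_k\le C\varepsilon^{18}s_n$.

**Step 6: mass keeps crossing the mode.** Fix $n<K$ and $u=\log(1+t)\in\mathcal I_n$. We show that
$$\mathbb P\big(\Omega_n\cap\{|\Phi_n'(u)|\le2N^{2/5}\}\big)\le C\varepsilon^3. \tag{20}$$
Write $\gamma=\gamma_{n-1}^t$. Differentiation gives $\Phi_n'(u)=-ND/\gamma(1)^2$, where
$$D=\gamma(v1_-)\gamma(1_+)-\gamma(1_-)\gamma(v1_+).$$
On the event in (20), we therefore have $|D|\le CN^{-3/5}s_n^2$.

*Early $n$.* On $\Omega_n$ we have $\gamma(1_\pm)\asymp s_n$ and $\gamma(v)\le Cs_n/\varepsilon$. By Lemma 2, replacing $\gamma$ by $\gamma_0^t$ changes $D$ by at most $C\varepsilon^{-2}s_n/N$. The event in (20) thus implies
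$$\Big|\sum_{X_i^0\le0}e^{-tV(X_i^0)}\big(v(X_i^0)-\beta\big)\Big|\le C(\varepsilon^{-2}+N^{2/5}s_n),\qquad\beta=\frac{\gamma_0^t(v1_+)}{\gamma_0^t(1_+)}\in[0,C/\varepsilon].$$

Condition on the positive draws, which determine $\beta$. The remaining draws, taken unsorted, are independent with law $\mu_0(\cdot\mid x\le0)$. On $\Omega_n$ there are at least $cN$ of them.

Each summand is $O(1/\varepsilon)$. As a function of $v\in[0,1/2]$, it has derivative at least $e^{-1/2}/2$. For a small constant $c'$, the events $\{v\le c'\}$ and $\{2c'\le v\le3c'\}$ each have probability at least $cs_n$. The variance of a summand is therefore at least $cs_n$. By (1), the probability in (20) is at most
$$C(\varepsilon^{-2}+N^{2/5}s_n)/\sqrt{Ns_n}\le C\varepsilon^3+CN^{-1/10}\le C\varepsilon^3.$$

*Late $n$.* We use the window of Step 5. The idea is that its last quarter changes the mass to the left of the mode at first order, but changes smooth functionals only at second order.

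Let $\chi$ be any of the four functions $\varphi_{1_\pm}-1_\pm$ and $\varphi_{v1_\pm}$. Since $V(0)=V'(0)=0$, the function $\chi$ is $C^1$ on $|x|\le CH$, and $\mathrm{TV}(\chi')\le C/S$ there.

A cell of $\mathcal L_j$ contains at most one point of $\mathcal L_{j-1}$. A jump of $Q_j$ is an average of increments $Q_{j-1}(y+g_j)-Q_{j-1}(y)$, so it is at most the largest nearby jump of $Q_{j-1}$. Hence all jumps in $[-3H/4,3H/4]$ are $O(\varepsilon^{30})$ for $j\ge30L$.

On a cell where $Q_{j-1}$ takes the values $x<x'$, averaging changes $\int\chi(Q_{j-1})$ by at most $g_j(x'-x)\operatorname{osc}_{[x,x']}\chi'$. The two boundary cells are negligible, since $\chi$ is constant there up to $e^{-c\varepsilon^{-4}}$. Summing over cells and steps gives
$$\Big|\int_{-H/2}^{H/2}\big(\chi(Q_J)-\chi(Q_{30L})\big)\Big|\le C\varepsilon^{59}/S\le C\varepsilon^{39}.$$

On the other hand, $\int_{-H/2}^{H/2}1_\pm(Q_J)=H/2\mp y_J$. So (18) yields
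$$\gamma(v1_\pm)/h_k=\alpha_\pm+O(\varepsilon^{38}),\qquad\gamma(1_\pm)/h_k=\beta_\pm\mp y_J+O(\varepsilon^{38}),$$
where $\alpha_\pm$ and $\beta_\pm$ are determined by $\mathcal F_k$ and $Q_{30L}$. By (19), $\alpha_\pm\asymp S$ and $\gamma(1_\pm)/h_k=O(S)$. Therefore
$$D/h_k^2=(\alpha_-+\alpha_+)(y^\circ-y_J)+O(\varepsilon^{38}S),\qquad y^\circ=\frac{\alpha_-\beta_+-\alpha_+\beta_-}{\alpha_-+\alpha_+}.$$
The event in (20) forces $|y_J-y^\circ|\le C(\varepsilon^{38}+N^{-3/5}S)\le\varepsilon^{37}$. Proposition 5(3), applied conditionally on $\mathcal F_k$, proves (20).

**Step 7: conclusion.** On $\Omega_n$ and for $u\in\mathcal I_n$, we have $\gamma(1)\ge c\widehat Z_{n-1}$. Also $v^re^{-(t-t_{n-1})V}\le C\varepsilon^{-r}$ for $r\le3$. Thus $|\Phi_n''|$ and $|\Phi_n'''|$ are at most $CN\varepsilon^{-3}$.

Apply Lemma 6 conditionally on $\mathcal F_{n-1}$, with $\lambda=N^{2/5}$. By (20) and Fubini's theorem,
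$$\mathbb P(\Omega_n\setminus\mathcal S_n)\le C\varepsilon^3+CN^{-2/5}\varepsilon^{-151}+C(N^{-1/5}\varepsilon^{-154})^{1/2}\le C\varepsilon^3.$$
Since $K\le\varepsilon^{-11/10}$, a union bound over the first failure gives $\mathbb P(\Omega_K)\ge1-\varepsilon$. Steps 2 and 5 give the two displayed conclusions, and (17) covers $k=0$.

Suppose finally that $V\ge cx^2$. Then
$$x^4e^{-(T-t_{K-1})V}\le\min\{x^4,C\sigma^4\varepsilon^{-2}\},\qquad\pi_t(x^4)\le C\sigma^4\quad(t\ge t_{K-1}).$$
Integrate $(A_K)$ at $t=t_{K-1}$ over the level sets of this minimum, and apply Jensen's inequality to (3). This gives $\mu_K^N(x^4)\le C\sigma^4$.

Two laws with bounded fourth moments and Kolmogorov distance $\Delta$ have first and second moments within $C\sqrt\Delta$ of each other. Rescaling by $\sigma$ and using $\operatorname{Var}\pi_T\asymp\sigma^2$ gives the last assertion. ∎

**Remark 8.** The proof also describes the ensemble. By (15) and Proposition 5(1), at the end of each window the particles near the mode have gaps $(1+o(\varepsilon^{1/10}))h_{k+J}$. The transform has turned an independent sample into an almost evenly spaced one, at scales that can be far below the initial spacing.

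**Remark 9.** Suppose that the prior and likelihood factorize over $D$ coordinates, each satisfying the hypotheses of Theorem 7. Transform each coordinate using its own factor of the weights, as in the localized transform of [8].

The update preserves ranks, and the initial ranks are independent uniform permutations. Given the sorted ensembles, each output particle is thus distributed as the product of the marginal empirical measures. With probability at least $1-D\varepsilon$, the distribution function of this product is uniformly within $D\varepsilon^{1/10}$ of that of the posterior.

### 5.2 Adaptive tempering

Following [12, 15], fix a threshold $\xi\in(0,1)$. Let $t_{k+1}$ be the first $t>t_k$ at which
$$\mu_k^N(e^{-(t-t_k)V})^2\big/\mu_k^N(e^{-2(t-t_k)V})\le\xi,$$
or $T$ if this does not happen before $T$. A transport step can at most roughly double the number of distinct locations near the mode. When $\xi$ is small, the target contracts faster than that.

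**Theorem 10.** *Let Assumption 1 hold, and let $0<\xi<\sqrt7/4$ and $\beta>0$. There is $c_*>0$, depending only on $p,V,\xi,\beta$, with the following property. For every $N\ge2$, every initial ensemble and every $\sigma\le c_*N^{-1-\beta}$, the update (3) on the adaptive ladder satisfies*
$$\sup_k\,d(\mu_k^N,\pi_{t_k})\ge c_*.$$

*Proof.* Constants may now depend on $\xi$ and $\beta$, but not on $c_*$. Suppose that all the errors are below $c_*$. Then
$$|\mu_k^N(e^{-\tau V})-\pi_{t_k}(e^{-\tau V})|\le Cc_*\qquad(\tau\ge0). \tag{21}$$

As $t\to\infty$, we have $\pi_t(e^{-(r-1)tV})\to r^{-1/2}$, locally uniformly in $r\ge1$. The exact ESS of the step from $t$ to $rt$ thus tends to $\sqrt{2r-1}/r$. This function is strictly decreasing and equals $\sqrt7/4$ at $r=4$. It therefore equals $\xi$ at some $r>4$. Choose $2<a_-<\sqrt r<a_+$ with $\log a_+\le(1+\beta)\log a_-$.

By (21), there is a constant $t_*$ such that, if $c_*$ is small, every step from $t_k\ge t_*$ satisfies $t_{k+1}\le a_+^2t_k$. Unless it is the last step, it also satisfies $h_k\ge a_-h_{k+1}$ and $t_{k+1}\ge a_-^2t_k$.

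Steps from $t_k<t_*$ have length bounded above and below by positive constants. This follows from (21), because the exact ESS tends to one for short steps and to zero for long ones.

Let $n=K-1$. At least $(\log(1/\sigma)-C)/\log a_+$ steps before time $n$ start above $t_*$. For small $c_*$, they reduce $h$ by a factor of at least $N$. So there is a last index $k<n$ with $t_k\ge t_*$ and $h_k\ge Nh_n=\widehat Z_n$. For every $j\ge0$ it satisfies
$$\sum_{k+j<i\le n}h_i\le Ca_-^{-j}\widehat Z_n. \tag{22}$$
Lemma 2 gives $\gamma_k^{t_n}(1)\le C\widehat Z_n\le Ch_k$. Hence the interval $I=[-t_n^{-1/2},t_n^{-1/2}]$ contains at most $C$ particles at time $k$.

Suppose that $I$ contains $M$ distinct locations before a step. A new location in $I$ comes from a cell in (3) whose interior contains a jump between two consecutive old locations, and the segment joining them must meet $I$. There are at most $M+1$ such jumps, and each is interior to at most one cell. So $I$ contains at most $2M+1$ distinct locations after the step.

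At time $\min(k+j,n)$, the interval $I$ therefore contains at most $C2^j$ distinct locations. It has an open subinterval $I'$ that is free of particles at that time and satisfies $\pi_{t_n}(I')\ge c2^{-j}$. Lemma 2 and (22) give $\mu_n^N(I')\le Ca_-^{-j}$. Thus
$$2c_*\ge c2^{-j}-Ca_-^{-j}.$$
Since $a_->2$, the right side is positive for some fixed $j$. This is a contradiction when $c_*$ is small. ∎

## 6. Conclusions

For scalar posteriors satisfying Assumption 1, the exact ensemble transform can do the work of a mutation kernel. On a slow, randomly perturbed ladder it needs polylogarithmically many particles in $1/\sigma$, whereas resampling needs order $1/\sigma$. With the customary ESS threshold, it cannot stay accurate along the ladder much beyond the range of importance sampling. These results give a mechanism for both observations of [15] recalled in the introduction.

Several limitations remain:

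- The exponents in Theorem 7 are far too large to predict the behaviour of 100 particles.
- We do not treat an unperturbed geometric ladder, a fixed positive mutation step, or a fixed ESS threshold in $[\sqrt7/4,1)$.
- The proof uses the order of the real line. Whether exact multivariate transport enjoys a similar gain remains open.
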